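# How Many Gradients Does Maximum Capture Need? Nearly Tight Bounds under Black-Box Generalized Extreme Value Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem of opening $C$ out of $m$ candidate facilities to maximize captured demand, when the utilities are known and the generalized extreme value (GEV) choice model is available only through evaluations of its generating function. We determine, up to polylogarithmic factors in $m$, the best approximation ratio attainable with $Q\le m/C$ evaluations that also return gradients. For models whose nest parameters are at most a fixed $\mu>1$, this ratio is
$$C^{-(1-1/\mu)}+(QC/m)^{(\mu-1)/(2\mu-1)}.$$
For the whole GEV family it is $1/C+\sqrt{QC/m}$. The impossibility result holds for adaptive randomized algorithms that receive exact derivatives of any fixed order. It uses one customer zone and a cross-nested logit model with very many nests. The first term is what one obtains by ignoring correlation and solving the multinomial logit problem, so improving on that solution by a constant takes nearly $m/C$ gradients in the worst case. Conversely, $O_\epsilon((m/C)\log 2C)$ gradients of each zone's generating function give an expected ratio of $1-1/e-\epsilon$.

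## 1. Introduction

A firm entering a competitive market must choose its locations while anticipating how customers will divide themselves between its facilities and those of the incumbents. When customers follow a random utility model and the goal is expected demand, this is the *maximum capture problem* (MCP). The classical choice is the multinomial logit (MNL) model, which treats the random utilities as independent. The generalized extreme value (GEV) family adds correlation through a choice probability generating function (CPGF) $G$. This function can be complicated, and it is then natural to treat it as a subroutine.

Dam, Ta and Mai (2021) solve the MCP in this way. They prove that the objective is monotone and submodular for every $G$. The greedy heuristic therefore selects $C$ out of $m$ locations within a factor $1-1/e$ of the optimum, using about $Cm$ evaluations. Their GGX algorithm then uses the gradient of the objective to guide a local search, and they also discuss the use of Hessians.

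Gradients are attractive because one of them carries information on all $m$ locations. One might hope that a few gradients could replace the greedy phase altogether. We show that they cannot, and we determine how much they can save.

**Our contributions:** Let $\rho$ be the best worst-case expected approximation ratio attainable with $Q$ evaluations, where $1\le Q\le m/C$. The utilities are known, and an evaluation returns each zone's CPGF and its derivatives up to a fixed order at a point of the algorithm's choice. Suppose that the nest parameters are at most $\mu>1$, in the sense of Section 2, and put $\theta=(\mu-1)/(2\mu-1)$. Our main result (Theorem 1) is
$$\rho\le C^{1/\mu-1}+O\big((\mu\ln m)^{12}(QC/m)^{\theta}\big).$$

Both terms are necessary. An optimal solution of the MNL problem has ratio $C^{1/\mu-1}$ and needs no evaluation (Proposition 6). A sampling algorithm has ratio $\Omega((QC/m)^\theta/\log 2C)$ (Theorem 2). We also obtain the ratio $1-1/e-\epsilon$ from $O_\epsilon((m/C)\log 2C)$ evaluations (Theorem 3). Gradients thus save a factor of nearly $C^2$ over the greedy heuristic, and essentially no more when $C^{1/\mu-1}$ is bounded away from $1-1/e$ from below.

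As an illustration, take $\mu=1.5$ and $C=10$, the largest values in the experiments of Dam et al. As $m$ grows, no algorithm using $m^{0.99}$ exact gradients and Hessians guarantees more than $10^{-1/3}+o(1)\approx0.464$ on cross-nested logit instances.

These results are asymptotic and concern black-box access. The hard instances have a superpolynomial number of nests, so they give no running-time bound for explicitly listed models.

**Literature review:** Benati and Hansen (2002) introduce the MCP under the MNL model. Ljubić and Moreno (2018) and Mai and Lodi (2020) solve it with gradient-based cuts. Legault and Frejinger (2022) treat general random utility models by simulation, and remark that the local search in GGX adds no known guarantee. Le et al. (2024) study NP-hardness and exact methods for explicitly given cross-nested logit models. None of these works gives lower bounds on the number of evaluations.

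For monotone submodular functions, $O(m\log(1/\epsilon))$ function values suffice for the ratio $1-1/e-\epsilon$ (Mirzasoleiman et al., 2015). The closest lower bounds are those of Li et al. (2022), who show that a constant ratio needs $\Omega(m/C)$ values, and the nearly linear bound of Peng and Rubinstein (2025). There a query returns one number, so these bounds do not exclude success with a few gradients. Chakrabarty et al. (2017) give a lower bound for subgradient queries in submodular *minimization*. Horel and Singer (2016) give lower bounds for coverage functions with *inexact* values. In our setting the function is real analytic on the positive orthant and the answers are exact, so even a tiny influence of one location could in principle be detected.

Since the gradient of $G$ gives the choice probabilities, an evaluation can also be read as a market experiment with perfectly observed shares. Yu, Ma and Zhao (2026) show that $O(\log m)$ experiments identify the nests of a nested logit model in general position. Theorem 1 shows that with overlapping nests, even finding a good solution can take nearly $m/C$ experiments. The earlier techniques that we borrow are credited where they are used.

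**Paper outline:** Section 2 defines the models and the evaluations. Section 3 proves the lower bound, Section 4 gives the matching algorithms, and Section 5 concludes.

**Notation:** We write $[m]=\{1,\dots,m\}$. The vector $\mathbf 1_S$ is the indicator of $S$, $\mathbf e^j$ is a unit vector, and $\circ$ is the entrywise product. Powers of vectors are entrywise. For numbers $w_j$ we put $w(B)=\sum_{j\in B}w_j$. Auxiliary symbols are local to their section.

## 2. Generalized Extreme Value Models and the Evaluation Model

In this section we recall the properties of GEV models that we need and specify what an algorithm may ask.

### 2.1. Generalized Extreme Value Models

A GEV model is given by a CPGF $G:\mathbb R^m_+\to\mathbb R_+$ (McFadden, 1978).

**Remark 1.** *We use the following standard properties.*

- *(i) $G$ is continuous and homogeneous of degree one.*
- *(ii) Where $Y_j>0$, the derivative $\partial_jG$ exists, is continuous and non-negative, and is non-increasing in every other coordinate.*
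- *(iii) $G(\mathbf e^j)=1$ for all $j$.*

Property (iii) is a normalization, obtained by absorbing constants into the utilities.

For $1<\mu<\infty$, let $\mathcal G_\mu$ be the class of CPGFs for which $\mathbf z\mapsto G(\mathbf z^{1/\mu})^\mu$ is concave. It contains every nested, cross-nested and network GEV model whose nest parameters lie in $[1,\mu]$. Indeed, for such a model this map is a composition of weighted power means with exponents in $(0,1]$. Let $\mathcal G_\infty$ be the class of all CPGFs. Throughout,
$$\gamma=1/\mu,\qquad \theta=\frac{1-\gamma}{2-\gamma}\in(0,1/2].$$

### 2.2. The Maximum Capture Problem with Evaluations

Zone $i\in I$ has $q_i$ customers, a CPGF $G^i$, and a vector $\mathbf Y^i>0$ of exponentiated utilities. Following Dam et al. (2021), the MCP is
$$\mathrm{OPT}=\max_{|S|\le C}f(S),\qquad f(\mathbf x)=\sum_{i\in I}q_i\frac{G^i(\mathbf x\circ\mathbf Y^i)}{1+G^i(\mathbf x\circ\mathbf Y^i)},\qquad f(S)=f(\mathbf 1_S).$$
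Their Proposition 1 and Theorem 1, with their proofs, show that $f(S)$ and $G^i(\mathbf 1_S\circ\mathbf Y^i)$ are monotone and submodular in $S$.

An algorithm is given $C$, $\mu$, and all $q_i$ and $\mathbf Y^i$. In one *evaluation of order $d\ge1$*, it chooses a point of $\mathbb R^m_+$ for each zone $i$. It receives the exact value of $G^i$ and all partial derivatives of order at most $d$ that exist at that point. The algorithm may be adaptive and randomized, and its other computations are free. One evaluation determines $f$ and its derivatives up to order $d$ at a point, so the model covers GGX.

For $1\le Q\le m/C$, put $\kappa=QC/m$. Let $\rho_{\mu,d}(m,C,Q)$ be the supremum, over algorithms making at most $Q$ evaluations, of the worst-case value of $\mathbb E f(S)/\mathrm{OPT}$ on instances with all $G^i\in\mathcal G_\mu$.

## 3. A Lower Bound for Exact Derivatives

We identify a nest with a vector $\mathbf a>0$ of allocation parameters. A finitely supported non-negative measure $\nu$ on nests defines
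$$H(\mathbf z)=\int(\mathbf z\cdot\mathbf a)^\gamma\,d\nu(\mathbf a).$$
It also defines an instance with one zone, $q=1$, and
$$Y_j=m^{-2}H(\mathbf e^j),\qquad G(\mathbf y)=H\Big(\big((y_j/H(\mathbf e^j))^\mu\big)_{j\in[m]}\Big).\tag{1}$$
This $G$ is a normalized cross-nested logit CPGF with all nest parameters equal to $\mu$, and $G(\mathbf 1_S\circ\mathbf Y)=m^{-2}H(\mathbf 1_S)$.

We give the algorithm the numbers $H(\mathbf e^j)$. By the chain rule, each evaluation can then be simulated from the derivatives of $H$ of order at most $d$ at one non-zero point. Hence every linear combination of the numbers received has the form $\int h\,d\nu$ with
$$h(\mathbf a)=\sum_{t=1}^{Q}p_t(\mathbf a)(\mathbf z^t\cdot\mathbf a)^{\gamma-d}+\sum_{k=1}^m c_ka_k^\gamma.\tag{2}$$
Here the $\mathbf z^t\in\mathbb R^m_+\setminus\{0\}$ are the query points, and the $p_t$ are homogeneous polynomials of degree $d$.

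We will plant $C$ good locations that have very little influence on the integrals of such functions. We then add nests with small random weights to conceal the influence that remains. The difficulty is that the terms of (2) may nearly cancel, so all estimates must be independent of the size of the coefficients.

In this section $1<\mu<\infty$, and implicit constants depend only on $d$. Put
$$\Lambda=\mu\ln m,\qquad \delta_0=m^{-3\mu},\qquad \mathcal B=[\delta_0,m^2]^m.$$
In Sections 3.1–3.3 we assume that $m$ is large in terms of $d$ and that
$$\Lambda^{24}\le1/\kappa\le m.\tag{3}$$

### 3.1. A Small Set of Nests That Controls All Evaluations

Let $\mathcal H$ be the set of sums of at most $2m$ functions $p(\mathbf a)(\mathbf z\cdot\mathbf a)^{\gamma-d}$, with $p$ and $\mathbf z$ as above. It contains every function (2).

The next proposition says that one fixed set of nests detects the size of every $h\in\mathcal H$. It is a quantitative relative of the small-support arguments in polynomial identity testing (Agrawal, Saha and Saxena, 2013; Forbes and Shpilka, 2013).

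**Proposition 1.** *There are an integer $b$ with $4\log_2m\le b=O(\Lambda^4)$ and a set $\mathcal N\subset(0,2]^m$ of at most $2^b$ points such that*
$$\max_{\mathcal B}|h|\le2^b\max_{\mathcal N}|h|\qquad\text{for all }h\in\mathcal H.$$
*Moreover, the functions $h\in\mathcal H$ with $\max_{\mathcal N}|h|\le1$ are uniformly equicontinuous on $\mathcal B$.*

*Proof:* Let $\delta=\delta_0m^{-3}$, and substitute $\mathbf a=\mathbf y+\delta(\sum_ky_k)\mathbf 1$. Every point of $\mathcal B$ comes from some $\mathbf y\ge0$ with $\delta_0\le\|\mathbf y\|_1\le m^3$. As a function of $\mathbf y$, $h$ has the same form as before. After scaling, each of its vectors $\mathbf z^t$ has entries at least $\delta$ and sum at most $2$.

The function $h$ is homogeneous of degree $\gamma$. Let $\|h\|$ be the maximum of $|h|$ on the unit simplex $\Delta$. We may assume $\|h\|>0$.

*Step 1: polynomial approximation.* Let $\Omega=\{\mathbf y\ge0:1/2\le\|\mathbf y\|_1\le2\}$. Let $h_D$ be the Taylor polynomial of $h$ of degree $D$ at $\mathbf y^*=2\cdot\mathbf 1$. We claim that, for all $D\ge\delta^{-2}$,
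$$|h-h_D|\le e^{-\delta D/32}\|h\|\quad\text{on }\Omega.\tag{4}$$

Fix $\mathbf y\in\Omega$ and write
$$\phi(s)=h(\mathbf y^*+s(\mathbf y-\mathbf y^*))=\sum_tP_t(s)(1-\lambda_ts)^{\gamma-d}=\sum_{k\ge0}\phi_ks^k.$$
Here $\deg P_t\le d$ and $0\le\lambda_t\le\bar\lambda:=1-\delta/8$. For $i\le d\le k$, the coefficient of $s^k$ in $s^i(1-\lambda s)^{\gamma-d}$ is
$$\frac{\Gamma(k-i+d-\gamma)}{\Gamma(d-\gamma)\,(k-i)!}\lambda^{k-i}.$$
This equals $\lambda^{k-i}\Gamma(k-\gamma)/k!$ times a polynomial of degree $d$ in $k$. So the sequence $\phi_kk!/\Gamma(k-\gamma)$, $k\ge d$, satisfies the linear recurrence with characteristic polynomial $\prod_t(X-\lambda_t)^{d+1}$. Its order is $n\le2m(d+1)$.

Reduce $X^k$ modulo this polynomial by Newton interpolation at its roots. The $i$-th divided difference of $X^k$ is at most $\binom ki\bar\lambda^{k-i}$. The coefficients of the $i$-th Newton basis polynomial have absolute sum at most $2^i$. Since $\Gamma(k-\gamma)/k!$ decreases in $k$, we obtain
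$$|\phi_{d+k}|\le n(2k)^n\bar\lambda^{k-n}\max_{0\le i<n}|\phi_{d+i}|\qquad(k\ge n).$$

Let $\tilde\phi$ be the truncation of $\phi$ at degree $D$. Markov's inequality states that $\max_{[0,1]}|P'|\le2D^2\max_{[0,1]}|P|$ for polynomials of degree at most $D$. It gives $|\phi_k|\le(2D^2)^k\max_{[0,1]}|\tilde\phi|$ for $k\le D$. Therefore
$$\max_{[0,1]}|\phi-\tilde\phi|\le n(2D^2)^{n+d}\sum_{k>D-d}(2k)^n\bar\lambda^{k-n}\cdot\max_{[0,1]}|\tilde\phi|\le e^{-\delta D/16}\max_{[0,1]}|\tilde\phi|.$$
The last step uses $n=O(D^{1/12})$ and $\delta D\ge\sqrt D$. It follows that $\max|\tilde\phi|\le2\max|\phi|\le4m\|h\|$, and (4) follows.

In particular, $|h_D|\le3\|h\|$ on $\Omega$. For $\mathbf y\in\Delta$, the segment from $\mathbf y$ to $\mathbf y+\mathbf e^k$ lies in $\Omega$. Markov's inequality on these segments bounds the gradient of $h_D$ and gives
$$|h(\mathbf y)-h(\mathbf y')|\le\big(6D^2\|\mathbf y-\mathbf y'\|_1+2e^{-\delta D/32}\big)\|h\|\qquad(\mathbf y,\mathbf y'\in\Delta).\tag{5}$$

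*Step 2: a sparse point where $|h|$ is large.* Take $D=\lceil\delta^{-2}\rceil$, so that the error in (4) is at most $2^{-m}\|h\|$. Let $\ell=O(\Lambda)$ be the least integer with $2^\ell>2m(D+1)(m+1)^d$, and put $R=8\ell(\ell+2)$.

Choose $\mathbf y\in\Delta$ maximizing the upper semicontinuous function $|h(\mathbf y)|\cdot|\mathrm{supp}\,\mathbf y|^{-R}$. Then $|h(\mathbf y)|\ge m^{-R}\|h\|$. By (3), the error in (4) is at most $2^{-\ell-2}|h(\mathbf y)|$.

Suppose that $k=|\mathrm{supp}\,\mathbf y|\ge4\ell$. Among the $\lfloor k/2\rfloor$ smallest positive coordinates of $\mathbf y$, choose $2\ell$ disjoint groups of size $\lfloor k/(4\ell)\rfloor\ge k/(8\ell)$, and arrange them in pairs. There are $2^\ell$ sets $T$ formed by taking one group from each pair. Consider the matrix
$$M_{TT'}=h_D(\mathbf y-\mathbf y\circ\mathbf 1_T+\mathbf y\circ\mathbf 1_{T'}).$$
All its arguments are non-negative and have $\ell_1$-norm in $[1/2,3/2]$.

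On the diagonal the argument is $\mathbf y$. Off the diagonal, its support has size at most $(1-1/(8\ell))k$. By the choice of $\mathbf y$, the value of $|h|$ there is at most
$$\tfrac32\big(1-\tfrac1{8\ell}\big)^R|h(\mathbf y)|\le2^{-\ell-2}|h(\mathbf y)|.$$
So $M$ is strictly diagonally dominant and has rank $2^\ell$.

On the other hand, every translate $\mathbf u\mapsto h_D(\mathbf u+\mathbf w)$ lies in the span of the functions $(\mathbf z^t\cdot\mathbf u)^i$, $i\le D$, multiplied by monomials of degree at most $d$. Thus $M$ has rank at most $2m(D+1)(m+1)^d$. This is a contradiction, so $k<4\ell$.

*Step 3: rounding.* Let $\mathcal N$ be the image, under the substitution, of those points of $\Delta$ that have fewer than $4\ell$ non-zero coordinates, all multiples of $1/(96\ell D^2m^R)$. Then $|\mathcal N|=2^{O(\Lambda^4)}$. Rounding $\mathbf y$ and using (5) gives $\max_{\mathcal N}|h|\ge\frac12m^{-R}\|h\|$. By homogeneity, $\max_{\mathcal B}|h|\le m^3\|h\|$, which proves the inequality. Equicontinuity follows from homogeneity and from (5), in which $D$ may be arbitrarily large. $\square$

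### 3.2. The Hard Instances

Set
$$r=4b,\qquad K=\big\lceil(r^4\kappa)^{-1/(2-\gamma)}\big\rceil,\qquad L=r^2K.$$
By (3), we have $r^4\kappa<1$, $2\le K\le m$ and $L+4K\le m^2$.

We need two distributions with equal moments, one concentrated at $0$ and the other at $1$. The use of squares as nodes follows Špalek (2008).

**Proposition 2.** *There are probability distributions $P_0$ on $\{0\}\cup\{i^2K:i\in[r]\}$ and $P_1$ on $\{1\}\cup\{i^2K:i\in[r]\}$ whose first $r$ moments agree. Each gives probability at most $2/(i^2K)$ to $i^2K$.*

*Proof:* Lagrange interpolation gives $P(1)=\sum_{i=0}^rc_iP(i^2K)$ for all polynomials $P$ of degree at most $r$. Here $c_0=\prod_{i=1}^r(1-1/(i^2K))>0$, and for $i\ge1$,
$$|c_i|\le\frac1{i^2K}\prod_{l\in[r]\setminus\{i\}}\frac{l^2}{|l^2-i^2|}=\frac1{i^2K}\cdot\frac{2(r!)^2}{(r-i)!\,(r+i)!}\le\frac2{i^2K}.$$
Consider the signed measure with mass $1$ at $1$ and mass $-c_i$ at $i^2K$. Its positive and negative parts have the same total mass, which is at least $1$. Normalizing them gives $P_1$ and $P_0$. $\square$

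Partition $[m]$ into blocks $V_1,\dots,V_C$, each of size at least $m/(2C)$. Let $J$ be a set of *good* locations, with at most one in each block. For every location $k$, take the following independent random variables.

- If $k\in J$, then $\xi_k\sim P_1$ and $\xi'_k\sim P_0$. Otherwise $\xi_k\sim P_0$ and $\xi'_k\sim P_1$.
- With probability $1-1/K$, $\zeta_k=0$. Otherwise $\zeta_k=K+\frac Kr\sum_{i=1}^r\chi_{ki}$, where the $\chi_{ki}$ are independent with density $2\sin^2(\pi x)$ on $[0,1]$.

Define random nests $\mathbf a^0,\dots,\mathbf a^C\in\mathcal B$ by
$$a^0_k=\delta_0+\xi'_k+\zeta_k,\qquad a^l_k=\delta_0+(\xi_k+\zeta_k)\,1[k\in V_l]\quad(l\in[C]).$$
Let $\nu_J$ be the sum of their $C+1$ distributions.

Every location is equally attractive when opened alone. However, the good locations draw their customers from $C$ different sources, while the others compete for the common source $\mathbf a^0$. The variables $\zeta_k$ serve to hide this difference.

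### 3.3. Most Locations Stay Hidden

Fix query points $\mathbf z^1,\dots,\mathbf z^Q$, a block $V$, and $j\in V$. Put $\eta=1/(160r^2)$. A set $A\subseteq V\setminus\{j\}$ *screens* $j$ if some vector $\mathbf v$ supported on $A$ satisfies
$$\|\mathbf v\|_2\le\eta,\qquad \mathbf z^t\cdot(\mathbf e^j+\mathbf v)=0\quad\text{for all }t.$$
Call $j$ *exposed* if a random subset of $V\setminus\{j\}$, sampled independently at rate $1/(rK)$, screens $j$ with probability less than $1/2$. An exposed location remains exposed when queries are added.

The following count uses leverage scores of a random sample, in the manner of Cohen et al. (2015).

**Proposition 3.** *Each block contains at most $2^{17}r^5KQ$ exposed locations.*

*Proof:* For $A\subseteq V$, let $\Pi$ be the orthogonal projection of $\mathbb R^A$ onto the span of the restricted query points. Suppose that $\Pi_{jj}\le\eta^2/2$, and write
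$$(\mathbf e^j-\Pi\mathbf e^j)/(1-\Pi_{jj})=\mathbf e^j+\mathbf v.$$
Then $v_j=0$ and $\|\mathbf v\|_2^2=\Pi_{jj}/(1-\Pi_{jj})\le\eta^2$, so $A\setminus\{j\}$ screens $j$. Since $\Pi$ has trace at most $Q$, this fails for at most $2Q/\eta^2$ elements of $A$.

Now sample $A$ at rate $1/(rK)$. An exposed location is such an element with probability at least $1/(2rK)$. Taking expectations bounds the number of exposed locations by $4rKQ/\eta^2\le2^{17}r^5KQ$. $\square$

The next proposition shows that making an unexposed location good has almost no effect on the answers.

**Proposition 4.** *Let $h$ have the form (2). If $J\cap V_l=\emptyset$ and $j\in V_l$ is not exposed, then*
$$\Big|\int h\,d\nu_{J\cup\{j\}}-\int h\,d\nu_J\Big|\le m^32^{-r}\max_{\mathcal B}|h|.$$

*Proof:* We may assume $\max_{\mathcal B}|h|=1$. Let $A=\{k\in V_l\setminus\{j\}:\zeta_k\ne0\}$. This set stochastically contains the union of $r$ independent samples of rate $1/(rK)$. So it screens $j$ with probability at least $1-2^{-r}$.

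Condition on $A$, and on all variables other than $\xi_j$, $\xi'_j$ and $\boldsymbol\zeta=\sum_{k\in A}\zeta_k\mathbf e^k$. Then
$$\mathbf a^l=\mathbf u+\xi_j\mathbf e^j+\boldsymbol\zeta,\qquad \mathbf a^0=\mathbf u'+\xi'_j\mathbf e^j+\boldsymbol\zeta,$$
for fixed vectors $\mathbf u,\mathbf u'$ with $u_j=u'_j$. The other nests do not depend on whether $j$ is good. The difference to be bounded is therefore the expectation of $\int F\,d(P_1-P_0)$, where
$$F(s)=\mathbb E_{\boldsymbol\zeta}\big[h(\mathbf u+s\mathbf e^j+\boldsymbol\zeta)-h(\mathbf u'+s\mathbf e^j+\boldsymbol\zeta)\big].$$
This integral is always at most $4$ in absolute value. It remains to bound it when $A$ screens $j$, with vector $\mathbf v$.

Put
$$\tilde h(\mathbf w)=h(\mathbf u+\mathbf w+\mathbf e^j)-h(\mathbf u+\mathbf w)-h(\mathbf u'+\mathbf w+\mathbf e^j)+h(\mathbf u'+\mathbf w).$$
All the terms $c_ka_k^\gamma$ of (2) cancel in $\tilde h$. For $s,t\in[0,L]$, define
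$$\Phi(s,t)=\mathbb E_{\boldsymbol\zeta}\,\tilde h\big(s\mathbf e^j+\boldsymbol\zeta+(s-t)\mathbf v\big),$$
so that $\Phi(s,s)=F(s+1)-F(s)$. Since $L\eta\le K\le\zeta_k\le2K$ for $k\in A$, all arguments of $h$ lie in $\mathcal B$. Thus $|\tilde h|\le4$ wherever it is used.

For fixed $t$, the function $\Phi$ is a polynomial in $s$ of degree at most $d$. This is because a move along $\mathbf e^j+\mathbf v$ leaves every inner product with a query point unchanged.

For fixed $s$, the function $\Phi$ is very smooth in $t$. The density $2\sin^2(\pi x)$ has Fisher information $4\pi^2$. By the Cauchy–Schwarz inequality, the derivative along $\mathbf v$ of the density of $(\frac Kr\chi_{ki})_{k\in A}$ has $L_1$-norm at most $2\pi r\eta/K$. The density of $\boldsymbol\zeta$ is a shifted convolution of $r$ such densities. Placing one derivative on each of $r/2$ factors gives
$$\big|\partial_t^{r/2}\Phi\big|\le4(2\pi r\eta/K)^{r/2}.$$
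By Taylor's theorem, $\Phi(s,\cdot)$ differs on $[0,L]$ from a polynomial of degree less than $r/2$ by at most
$$4(2\pi r^3\eta)^{r/2}/(r/2)!\le4(4\pi e\,r^2\eta)^{r/2}\le4\cdot2^{-r}.$$

Apply this at $d+1$ equally spaced values of $s$ in $[0,L]$, and interpolate in $s$. We find that $\Phi(s,s)$ is within $O(2^{-r})$ of a polynomial of degree less than $r/2+d$. Summing over $s$ shows that, on the integers of $[0,L]$, the function $F$ is within $O(L2^{-r})$ of a polynomial of degree at most $r/2+d\le r$.

Proposition 2 now gives $\int F\,d(P_1-P_0)=O(L2^{-r})$. Since $L\le m^2$, the claim follows. $\square$

### 3.4. The Lower Bound

We now combine these propositions. The Gaussian argument below is of the kind used for adaptive linear measurements by Arias-Castro, Candès and Davenport (2013).

**Theorem 1 (Limit of derivative information).** *For every $d\ge1$ there is a constant $c_d$ such that, for all $1<\mu<\infty$, $m\ge2$, $C\in[m]$ and $1\le Q\le m/C$,*
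$$\rho_{\mu,d}(m,C,Q)\le C^{1/\mu-1}+c_d(\mu\ln m)^{12}(QC/m)^{(\mu-1)/(2\mu-1)}.$$
*The bound holds already for one zone and cross-nested logit models with finitely many nests, all with parameter $\mu$.*

*Proof:* If (3) fails or $m$ is small, the right-hand side is at least $1$ for a suitable $c_d$. So we may use the preceding propositions. Put $\sigma=2^{-2b}$.

*The random instance.* Round each non-zero $\zeta_k$ to a finite grid in $[K,2K]$, and call the resulting measures $\hat\nu_J$. By equicontinuity, the grid can be chosen so that
$$\Big|\int h\,d(\hat\nu_J-\nu_J)\Big|\le\frac\sigma{2m}\max_{\mathcal N}|h|$$
for all $J$ and all $h\in\mathcal H$. Under the hypotheses of Proposition 4, that proposition and Proposition 1 then give
$$\Big|\int h\,d(\hat\nu_{J\cup\{j\}}-\hat\nu_J)\Big|\le\Big(m^32^{-3b}+\frac\sigma m\Big)\max_{\mathcal N}|h|\le\frac{2\sigma}m\|h\|_{\ell_2(\mathcal N)}.\tag{6}$$

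Let $J$ contain one uniformly random location from each block. Obtain $\nu$ from $\hat\nu_J$ by adding each nest $\mathbf a\in\mathcal N$ with weight $\sigma(m+Z_{\mathbf a})$, where the $Z_{\mathbf a}$ are independent standard normal variables.

Except with probability $2^{b+1}e^{-m^2/2}\le1/m$, all $|Z_{\mathbf a}|\le m$. We call such outcomes *valid*, and for them (1) is an instance. It suffices to bound the average ratio of a deterministic algorithm. We extend the algorithm arbitrarily to answers that come from no valid instance. Let $S$ be its output.

*The algorithm finds few good locations.* Fix a block $V$ and the set $J'$ of good locations outside it. For $j\in V$, compare the run on $J'\cup\{j\}$ with the *reference* run on $J'$. Stop both runs just before answering a query that would expose $j$.

Each number received is $\int h\,d\nu$ for a function $h$ determined by the earlier answers. Orthonormalize these functions in $\ell_2(\mathcal N)$ as they arrive, obtaining $h_1,h_2,\dots$. No information is lost, because a function in $\mathcal H$ that vanishes on $\mathcal N$ also vanishes on $\mathcal B$. After subtracting known constants and dividing by $\sigma$, the $i$-th answer is
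$$\sum_{\mathbf a\in\mathcal N}h_i(\mathbf a)Z_{\mathbf a}+\beta_i.$$
Here $\beta_i=0$ in the reference run, and $\beta_i=\sigma^{-1}\int h_i\,d(\hat\nu_{J'\cup\{j\}}-\hat\nu_{J'})$ in the other run. Given the past, this answer is normal with mean $\beta_i$ and variance $1$.

Applying (6) to $\sum_i\beta_ih_i$ shows that $\sum_i\beta_i^2\le4/m^2$ along every stopped run. By the chain rule, the Kullback–Leibler divergence between the two stopped runs is at most $2/m^2$. By Pinsker's inequality, their total variation distance is at most $1/m$.

Let $E_j$ be the event that the run is stopped, or that it ends with $j\in S$ and $|S\cap V|\le K$. The unstopped reference run does not depend on $j$. By Proposition 3, at most $2^{17}r^5KQ+K$ of the events $E_j$ occur in it. Averaging over $j$, the probability that $S$ contains the good location of $V$ while $|S\cap V|\le K$ is at most $2^{19}r^5K\kappa+1/m$.

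At most $C/K$ blocks have $|S\cap V|>K$. Therefore
$$\mathbb E|S\cap J|\le C\big(1/K+2^{19}r^5K\kappa+1/m\big).\tag{7}$$

*The other locations are worth little.* Consider a valid outcome. Since $P_1$ is supported on $[1,\infty)$, we have $H(\mathbf 1_J)\ge C$.

Under either $P_0$ or $P_1$, we have $\mathbb E[\xi^\gamma1[\xi>1]]\le2rK^{\gamma-1}$. Also $\mathbb E\zeta_k^\gamma\le2K^{\gamma-1}$. The subadditivity of $x\mapsto x^\gamma$ therefore gives
$$H(\mathbf 1_S)\le C^\gamma+|S\cap J|+(4r+4)CK^{\gamma-1}+3/m.\tag{8}$$
The first two terms come from the values $\xi'_k=1$ and $\xi_k=1$, respectively. The last term covers the constants $\delta_0$ and the nests in $\mathcal N$.

By (1), $f(S)/\mathrm{OPT}\le(1+1/m)H(\mathbf 1_S)/C$. Combining (7) and (8), the average ratio over valid instances is at most
$$C^{\gamma-1}+O\big(rK^{\gamma-1}+r^5K\kappa\big)=C^{\gamma-1}+O\big(r(r^4\kappa)^\theta\big).$$
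Since $\theta\le1/2$ and $r=O(\Lambda^4)$, the last term is $O(\Lambda^{12}\kappa^\theta)$. $\square$

Taking $\mu=\log_2m$ gives $C^{1/\mu}\le2$ and $\kappa^\theta\le2\sqrt\kappa$. This yields a bound for the whole GEV family.

**Corollary 1.** *For $m\ge4$ and $1\le Q\le m/C$,*
$$\rho_{\infty,d}(m,C,Q)\le2/C+O\big((\ln m)^{24}\sqrt{QC/m}\big).$$

## 4. Matching Gradient-based Algorithms

In this section we show that both terms of Theorem 1 are attained, the second up to logarithmic factors, using only first derivatives. Our analysis of random batches follows an idea of Balkanski and Singer (2018): either a random batch is valuable, or it leaves the optimal locations with large marginal values.

### 4.1. What One Gradient Certifies

We begin with three inequalities. For a function $g$ on $\mathbb R^m_+$, write $g(B)=g(\mathbf 1_B)$.

**Proposition 5.** *Let $G\in\mathcal G_\mu$ with $1<\mu\le\infty$, let $\mathbf Y>0$, and put $g(\mathbf x)=G(\mathbf x\circ\mathbf Y)$.*

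- *(a) For $B\subseteq\mathrm{supp}\,\mathbf x$, we have $\sum_{j\in B}x_j\partial_jg(\mathbf x)\le g(\mathbf x\circ\mathbf 1_B)$. Equality holds when $B=\mathrm{supp}\,\mathbf x$.*
- *(b) If $S\cap R=\emptyset$, $j\in B\subseteq R$ and $0<t\le t'$, then $\partial_jg(\mathbf 1_S+t'\mathbf 1_B)\ge\partial_jg(\mathbf 1_S+t\mathbf 1_R)$.*
- *(c) If $x_j=1$ for all $j\in B$, then $g(B)\le g(\mathbf x)^{1-\gamma}\big(\sum_{j\in B}\partial_jg(\mathbf x)\big)^\gamma$, where $0^0=1$.*

*Proof:* Part (a) follows from Euler's identity at $\mathbf x\circ\mathbf 1_B$ and Remark 1(ii).

For (b), the derivative is homogeneous of degree zero. So the left-hand side equals $\partial_jg(\frac t{t'}\mathbf 1_S+t\mathbf 1_B)$, and Remark 1(ii) applies.

For $\gamma=0$, part (c) is monotonicity. Otherwise, restrict the concave function $\mathbf z\mapsto g(\mathbf z^\gamma)^\mu$ to the coordinates in $\mathrm{supp}\,\mathbf x$. It lies below its tangent plane at $\mathbf x^\mu$, and by homogeneity this plane passes through the origin. Evaluating at $\mathbf 1_B$ gives $g(B)^\mu\le g(\mathbf x)^{\mu-1}\sum_{j\in B}\partial_jg(\mathbf x)$. $\square$

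The first term of Theorem 1 is attained without any evaluation.

**Proposition 6.** *If all $G^i\in\mathcal G_\mu$, then an optimal solution of the MNL instance with the same utilities has ratio at least $C^{\gamma-1}$.*

*Proof:* A concave function that is homogeneous of degree one is superadditive, so $G(\mathbf y)\ge\|\mathbf y\|_\mu$. For $\mu=\infty$ this follows from monotonicity. Proposition 5(a) gives $G(\mathbf y)\le\|\mathbf y\|_1$. For $\mathbf y$ with at most $C$ non-zero entries, we therefore have
$$C^{\gamma-1}\|\mathbf y\|_1\le G(\mathbf y)\le\|\mathbf y\|_1.$$
Since $x/(1+x)$ is increasing and concave, $C^{\gamma-1}f^{\mathrm{MNL}}\le f\le f^{\mathrm{MNL}}$ on feasible sets. $\square$

### 4.2. The Optimal Exponent

In this subsection, let $g_i(\mathbf x)=G^i(\mathbf x\circ\min\{\mathbf Y^i,\mathbf 1\})$ and
$$\bar f(S)=\sum_iq_i\min\{1,g_i(S)\}.$$
The truncation of $\mathbf Y^i$ does not change $\bar f$. Hence $\bar f$ is monotone and submodular, and $f\le\bar f\le2f$. Put
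$$K=\kappa^{-1/(2-\gamma)},\qquad p=K\kappa=\kappa^\theta,\qquad \alpha=(K+1)^{\gamma-1}\in[p/2,p].$$

> **Algorithm 1: Large batches, with threshold $\tau>0$**
>
> Set $S=\emptyset$ and $L_i=0$ for all $i$. Repeat the following $Q$ times, stopping as soon as $|S|=C$.
>
> *# Step 1: Sample and evaluate.* Put each location not sampled before into $R$ independently with probability $KC/m$. Obtain $s^i_j=\partial_jg_i(2\cdot\mathbf 1_S+\mathbf 1_R)$ for all $i$ and all $j\in R$.
>
> *# Step 2: Select.* Scan the locations $j\in R$. If $\sum_{i:L_i<1/2}q_is^i_j\ge2\tau$, add $j$ to $S$ and increase each $L_i$ by $s^i_j/2$.

Together with two trivial solutions, this algorithm attains the second term of Theorem 1.

**Theorem 2.** *There is an absolute constant $c>0$ such that, for $1<\mu\le\infty$ and $1\le Q\le m/C$,*
$$\rho_{\mu,1}(m,C,Q)\ge c\,(QC/m)^\theta/\log 2C.$$

*Proof:* Let $O$ maximize $\bar f$ among feasible sets, and put $W=\bar f(O)$. Let $W_1=\max_j\bar f(\{j\})$, which is known from the utilities. Let $A$ be the mean of $\bar f$ over all $C$-element sets.

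With equal probabilities, we return the best singleton, a uniformly random $C$-element set, or the output of Algorithm 1. In the last case we take $C\tau=2^kpW_1/1000$, with $k$ uniform in $\{0,\dots,\lfloor\log_2C\rfloor\}$.

We may assume $W_1,A\le pW/1000$, since otherwise one of the first two options suffices. As $W_1\le W\le CW_1$, some $k$ gives $pW/2000\le C\tau\le pW/1000$. It is enough to show that, for this $k$, we have $\bar f(S)\ge C\tau$ with probability at least $1/2$.

Integrating Proposition 5(b) over $t'\in[1/2,1]$ gives $g_i(S\cup B)\ge g_i(S)+s^i(B)/2$ for $B\subseteq R$. Thus $L_i\le g_i(S)$ throughout. Since $s^i_j\le1$, each added location raises $\sum_iq_i\min\{1,L_i\}$ by at least $\tau$. Hence $\bar f(S)\ge\tau|S|$.

Give each pair $(i,o)$ with $o\in O$ the *weight* $q_i\omega^i_o$, where
$$\omega^i_o=\partial_og_i(\mathbf 1_O)/\max\{1,g_i(O)\}.$$
By Proposition 5(a), the total weight is $W$, and $\omega^i(B)\le\min\{1,g_i(B)\}$ for $B\subseteq O$.

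Consider a round that starts with the set $S$, and a location $o\in O$ that was not sampled in an earlier round. Call $(i,o)$ *hidden* if
$$\partial_og_i(2\cdot\mathbf 1_S+\mathbf 1_{R\cup\{o\}})<\alpha\omega^i_o.$$
This event does not depend on whether $o\in R$.

Let $B$ be the set of locations hidden in zone $i$. Put $w=\omega^i(B)$, $U=2g_i(S)+g_i(R)$ and $\mathbf x=2\cdot\mathbf 1_S+\mathbf 1_{R\cup B}$. Then $\sum_{o\in B}\partial_og_i(\mathbf x)\le\alpha w$, and Proposition 5(a) gives $g_i(\mathbf x)\le U+\alpha w$. By Proposition 5(c),
$$w\le(U+\alpha w)^{1-\gamma}(\alpha w)^\gamma.$$
By the definition of $\alpha$, this forces $U\ge K\alpha w$. Since $K\alpha\ge1/2$ and $w\le1$, we obtain
$$w\le4\min\{1,g_i(S)\}+\alpha^{-1}\min\{1,g_i(R)/K\}.\tag{9}$$

To bound the last term, form $R'$ by keeping each element of $R$ with probability $1/K$. The numbers $\partial_jg_i(\mathbf 1_R)$, $j\in R$, lie in $[0,1]$ and sum to $g_i(R)$. So Proposition 5(a) gives
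$$\mathbb E\big[\min\{1,g_i(R')\}\mid R\big]\ge1-\prod_{j\in R}\big(1-\partial_jg_i(\mathbf 1_R)/K\big)\ge\tfrac12\min\{1,g_i(R)/K\}.$$
The set $R'$ is contained in a sample of $[m]$ of rate $C/m$. The mean of a submodular function over $k$-element sets is concave in $k$, so Jensen's inequality gives $\mathbb E\bar f(R')\le A$.

Let $X_0$ be the weight of the pairs that are sampled while hidden, in rounds that start with $\bar f(S)<C\tau$. Summing (9) over zones and rounds gives
$$\mathbb EX_0\le p(4C\tau+2A/\alpha)\le4C\tau+4A.$$

Now draw all $Q$ batches in advance. Let $N$ be the number of locations of $O$ in them, and let $X$ be the total weight of their pairs. Each location is sampled independently, with probability in $[p/2,p]$. Hence $\mathbb EN\le pC$, $\mathbb EX\ge pW/2$ and $\mathrm{Var}\,X\le pWW_1$. By Chebyshev's inequality, $X\ge pW/4$ with probability at least $0.98$.

Suppose that the final set has $\bar f(S)<C\tau$. Then $|S|<C$, so all rounds were completed. Every sampled pair is of one of four kinds.

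- Its location was added. These pairs have total weight at most $\bar f(S)\le C\tau$.
- Its zone ends with $L_i\ge1/2$. These pairs have total weight at most $2\bar f(S)\le2C\tau$.
- It was hidden. These pairs have total weight $X_0$.
- None of the above holds. The test in Step 2 then bounds the weight of such pairs by $2\tau/\alpha$ per location.

Thus $X\le3C\tau+X_0+2\tau N/\alpha$. The right-hand side has mean at most $11C\tau+4A\le0.015pW$, so it reaches $pW/4$ with probability at most $0.06$. Hence $\bar f(S)<C\tau$ with probability at most $0.08$. $\square$

### 4.3. Recovering the Greedy Guarantee

Our last algorithm uses smaller batches. It divides the gain of a batch among its members by a discretized Aumann–Shapley (1974) rule.

Now let $g_i(\mathbf x)=G^i(\mathbf x\circ\mathbf Y^i)$, and let $\epsilon=1/n$ for an integer $n\ge6$.

> **Algorithm 2: Small batches, with target $W>0$**
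>
> Set $S=\emptyset$. While $|S|<C$ and $f(S)<W$, repeat the following at most $\lceil4m/(\epsilon^3C)\rceil$ times.
>
> *# Step 1: Sample and evaluate.* Sample $R\subseteq[m]\setminus S$ independently at rate $\epsilon C/m$. For $j\in R$, compute
> $$\psi^i_j=\epsilon\sum_{k=1}^{n-1}\partial_jg_i(\mathbf 1_S+k\epsilon\mathbf 1_R),\qquad \phi_j=\sum_i\frac{q_i\psi^i_j}{(1+g_i(S))(1+g_i(S)+\psi^i(R))}.$$
>
> *# Step 2: Select.* Put $\tau=(W-f(S))/C$. Add the locations with $\phi_j>\tau$ to $S$, stopping if $|S|$ reaches $C$.

Running it for several targets gives the following guarantee.

**Theorem 3.** *For arbitrary GEV models and any number of zones, $O(\epsilon^{-5}(m/C)\log 2C)$ evaluations of order one suffice to find a feasible set with $\mathbb Ef(S)\ge(1-1/e-4\epsilon)\mathrm{OPT}$.*

*Proof:* The value of the best singleton is known, and it determines $\mathrm{OPT}$ within a factor $C$. We run Algorithm 2 for $O(\epsilon^{-1}\log 2C)$ geometrically spaced targets and return the best output. Each round costs $O(1/\epsilon)$ evaluations, which gives the stated total.

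One of the targets satisfies $(1-5\epsilon)\mathrm{OPT}\le W\le(1-4\epsilon)\mathrm{OPT}$. We analyze one round of that run. Let $O$ be an optimal set.

For $B\subseteq R$, integrating Proposition 5(b) over the intervals $[k\epsilon,(k+1)\epsilon]$ gives $g_i(S\cup B)\ge g_i(S)+\psi^i(B)$. Consequently,
$$f(S\cup B)-f(S)\ge\phi(B).\tag{10}$$

For $B\subseteq[m]\setminus S$, put $\mathbf x^B=\mathbf 1_S+(1-\epsilon)\mathbf 1_B$ and $F(B)=f(\mathbf x^B)$. The function $F$ is monotone and submodular. By homogeneity, $F(O\setminus S)\ge(1-\epsilon)\mathrm{OPT}$. Proposition 5(b) and Remark 1(ii) give
$$\psi^i_j\ge\int_0^{1-\epsilon}\partial_jg_i(\mathbf 1_S+t\mathbf 1_R)\,dt\ge g_i(\mathbf x^R)-g_i(\mathbf x^{R\setminus\{j\}}).$$
Summing the first inequality over $j$ gives $g_i(\mathbf x^R)\le g_i(S)+\psi^i(R)$. In the other direction,
$$g_i(\mathbf x^R)\ge(1-\epsilon)g_i(S\cup R)\ge(1-\epsilon)\big(g_i(S)+\psi^i(R)\big).$$
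Substituting these bounds into the definition of $\phi_j$ yields
$$F(R)\le f(S)+\phi(R),\qquad \phi_j\ge(1-\epsilon)\big(F(R)-F(R\setminus\{j\})\big).\tag{11}$$

Let $Z$ be the largest value of $\sum_{j\in B}(\phi_j-\tau)$ over sets $B\subseteq R$ with $|B|\le C$. By (10) and submodularity, $0\le Z\le\mathrm{OPT}$. Also $\phi(R)\le\tau|R|+(m/C)Z$. Taking $B=O\cap R$, and using (11) and submodularity, we obtain
$$\begin{aligned}\mathbb EZ&\ge\frac{\epsilon C}m\big((1-\epsilon)^2\mathrm{OPT}-\mathbb EF(R)-C\tau\big)\\&\ge\frac{\epsilon C}m\big((1-\epsilon)^2\mathrm{OPT}-f(S)-(1+\epsilon)C\tau\big)-\epsilon\,\mathbb EZ.\end{aligned}$$
Here $f(S)+(1+\epsilon)C\tau\le(1+\epsilon)W$, and $(1-\epsilon)^2-(1+\epsilon)(1-4\epsilon)\ge\epsilon$. So, conditionally on the past,
$$\mathbb EZ\ge\frac{\epsilon^2C}{2m}\mathrm{OPT}.$$

In every round but the last, (10) shows that $f(S)$ increases by at least $Z$. Thus the values of $Z$ sum to at most $2\,\mathrm{OPT}$. Without the limit on rounds, their expected number would therefore be at most $4m/(\epsilon^2C)$. So the limit interrupts the run with probability at most $\epsilon$.

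An uninterrupted run ends with $f(S)\ge W$ or $|S|=C$. By (10), a round that adds $k$ locations leaves at most $1-k/C$ times the previous gap $W-f(S)$. In both cases, therefore, $f(S)\ge(1-1/e)W$. The expected value is at least $(1-\epsilon)(1-5\epsilon)(1-1/e)\mathrm{OPT}$, which proves the claim. $\square$

Theorems 1 and 3 together determine the cost of a constant ratio.

**Corollary 2.** *Fix $1<\mu<\infty$, $d\ge1$ and constants $0<\alpha_0<\alpha_1<1-1/e$. If $C^{1/\mu-1}\le\alpha_0$, then the least number $Q\ge1$ of evaluations that guarantees the expected ratio $\alpha_1$ on $\mathcal G_\mu$ is $m/C$, up to polylogarithmic factors in $m$.*

## 5. Conclusion

We have determined, up to polylogarithmic factors, how the attainable approximation ratio for the MCP grows with the number of gradient evaluations of a black-box GEV model. A gradient can do the work of about $C$ marginal evaluations. In the worst case, exact arithmetic and higher derivatives of fixed order add at most a polylogarithmic factor to this. With substantially fewer than $m/C$ evaluations, no method has an asymptotically better guarantee than the MNL solution, apart from a vanishing additive term.

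We have not tried to reduce the logarithmic factor in Theorem 1. It also remains open whether the same bound holds with polynomially many nests, and how many evaluations are needed to exceed $1-1/e$ when computation is unrestricted.
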